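# The Price of One Model for Pointwise and Labelwise Extreme Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Extreme regression fits one model to graded relevances and uses it in two directions. Pointwise inference ranks the labels of a data point, and labelwise inference ranks the data points of a label. This paper bounds the number of feature dimensions that this sharing costs when the rankings must be exact and the features may be chosen freely.

For inner-product models it proves three results.

1. Some relevance matrices with $L$ labels can be ranked pointwise in dimension 2 and labelwise in dimension 3, while one model for both needs dimension $\Omega(L)$.
2. If only the top $k$ positions matter, the worst-case dimension of the shared model is $\Theta(k)$, even when dimensions 2 and 3 suffice separately.
3. With at most three relevance grades, sharing costs at most one dimension. With four grades, it can raise the dimension from $O(1/\epsilon)$ to $L^{1/2-\epsilon}$.

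The first construction also applies to the unpruned scores of the XReg algorithm. With $T$ trees of depth $H$ and scores resolved to $B$ bits, XReg can need $\Omega(s/\log(sHTB))$ features on data with $s$ relevant labels per point, where separate models need 2 and 3.

## 1 Introduction

**Objective**: Prabhu, Kusupati, Gupta and Varma [1] proposed to solve large ranking problems by regressing on the relevances of all labels. Their XReg algorithm is trained once and then serves both pointwise and labelwise inference. This paper asks how much can be saved by giving up that design and keeping one model per direction.

**One model for two directions**: In dynamic search advertising the data points are ads and the labels are queries. A pointwise ranker only compares queries for a fixed ad, so it may distort each ad's relevances by a different increasing function. A labelwise ranker has the same freedom for each query. A shared model has much less freedom, because comparisons along rows and columns can be chained. The chains force comparisons that neither ranker makes alone.

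**Regression and classification**: For binary relevances the loss of freedom is harmless. Subtracting one threshold per data point turns a pointwise ranker into a model for both directions [6]. This paper shows that sharing stays harmless with three grades and can become polynomially expensive with four. The cost therefore belongs to the graded relevances that distinguish extreme regression from extreme classification.

**Regression and ranking**: The XMAD metric of [1] bounds a model's ranking regret, and that bound was reported to be close in experiments. The results here show that the two goals can nevertheless need very different models. Ranking regret can be zero in dimension 2 while small XMAD needs dimension $\Omega(L)$, whatever monotone link is applied to the inner products.

**Contributions**: The table lists the bounds for exact ranking by inner-product models. Each lower bound is attained on a matrix whose separate dimensions are as shown.

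| Setting | Separate models | Shared model | Result |
|---|---|---|---|
| At most 3 grades | $D$ in either direction | at most $D+1$ | Theorem 3.2 |
| 4 grades | $O(1/\epsilon)$ each | at least $L^{1/2-\epsilon}$ | Theorem 5.1 |
| Any grades | 2 and 3 | at least $L/400$, never above $L$ | Corollary 4.3 |
| Any grades, top $k$ | 2 and 3 | above $k/1600$, never above $8k+2$ | Corollary 4.3, Theorem 3.3 |

Theorem 4.2 extends the construction behind the last two rows to XReg's trees, with no restriction on the tree shapes or the weight norms. All results concern what a model can represent in the worst case. They hold for every training algorithm, and they make no claim about the benchmark datasets of [1].

## 2 Related Work

**Label trees**: XReg builds on Parabel [2]. Analyses of such trees bound the ranking regret by the errors of the node models [1, 3] or study the effect of beam search [4]. They do not compare a shared model with two specialized ones.

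**Embedding dimension**: Weller et al. [6] relate the dimension needed for retrieval to sign rank. For binary relevance, they show that row-wise ranking and global thresholding need the same dimension up to one. Top-$k$ retrieval in one direction needs dimension $\Theta(k)$ in the worst case [7], and the effect of margins is studied in [7, 8]. Larger lower bounds are known for complete rankings [9] and for single-vector against multi-vector models [10]. The hard instances in these papers are already hard in one direction, so they do not measure the cost of sharing.

**Monotone rank**: Up to the treatment of ties, the one-direction dimension is the monotone rank. The dimension under one global link is the underlying rank. Lienkaemper [11, 12] studies both and gives an example where they differ. The lower-bound methods of [11] use the orders within rows or the orders within columns, so they give only constant bounds on the constant-dimension examples built here. No earlier unbounded gap between the shared dimension and both one-direction dimensions appears to be known.

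**Techniques**: The counting in Section 4 follows Alon, Frankl and Rödl [13], and its piecewise polynomial form follows [17]. Hatami, Hosseini and Lovett [14] used integer halfspaces and Fourier analysis to separate sign rank from discrepancy, and hence from approximate rank. Section 5 uses halfspaces of the same kind. Its additional difficulties are that a ranker's scores are unbounded and that every row and column has its own thresholds. The proof also borrows quadratically spaced interpolation nodes from Špalek [18] and a local search for volumetric spanners from [19].

## 3 Pointwise, Labelwise and Shared Dimension

**Notation**: Let $Y=(y_{il})\in[0,\infty)^{N\times L}$ hold the relevances of $L$ labels to $N$ points, and let $Z=(z_{il})$ hold a model's scores. The distinct values in $Y$ are its *grades*. A *line* is a row or a column. A *pair* consists of two entries of one line with different relevances. The model *orders* a pair if the more relevant entry has a strictly larger score. It orders the pair *with $B$ bits* if that score is larger by at least $2^{-B}$. Throughout, $\log$ has base 2.

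**Metrics**: The WP@$j$ regret of a line is the mean of its $j$ largest relevances minus the mean relevance of its $j$ top-scoring entries. Tied scores are broken in the worst way. The XMAD@$k$ of a point is the mean of its $k$ largest absolute regression errors [1].

A model is *pointwise exact at depth $k$* if every row has zero WP@$j$ regret for all $j\le k$. *Labelwise exact* is defined in the same way with columns.

If a line has at most $k$ positive entries, exactness at depth $k$ is equivalent to ordering all its pairs. Indeed, for each $\tau>0$, the entries of relevance at least $\tau$ form the unique optimal set of their size.

**Models**: An *inner-product model* of dimension $D$ has scores $z_{il}=\mathbf x_i^\top\mathbf w_l$, where the vectors in $\mathbb R^D$ are arbitrary. This covers linear 1-vs-all models and low-rank models such as LEML [5].

An *XReg model* of dimension $D$, with $T$ trees of depth at most $H$, has scores
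$$
z_{il}=\frac1T\sum_{t=1}^T\prod_{h=1}^{H_{tl}}\sigma(\mathbf x_i^\top\mathbf w_{tlh}),\qquad \sigma(u)=\frac1{1+e^{-u}},\quad 1\le H_{tl}\le H .
$$
Here $\mathbf w_{tlh}$ is the $h$-th regressor on the path to label $l$ in tree $t$. These are the scores before any pruning. The lower bound below holds even if the paths share no weights.

**Dimensions**: Let $D_p(Y,k)$, $D_l(Y,k)$ and $D_{pl}(Y,k)$ be the least dimensions of an inner-product model that is exact at depth $k$ pointwise, labelwise and in both directions. When $k$ is omitted, all pairs in the corresponding lines must be ordered. Taking $Z=Y$ shows that each dimension is at most $L$.

Every lower bound on $D_{pl}$ is also a lower bound for accurate regression.

**Lemma 3.1.** *Let $Y$ have integer entries and let $f$ be nondecreasing. If the predictions $f(\mathbf x_i^\top\mathbf w_l)$ have XMAD@$k$ below $1/(2k)$ on every point, then their dimension is at least $D_{pl}(Y)$.*

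The next two theorems limit the price of sharing.

**Theorem 3.2.** *If $Y$ has at most three grades, then $D_{pl}(Y)\le\min\{D_p(Y),D_l(Y)\}+1$. In that dimension, a nondecreasing link attains zero XMAD.*

**Theorem 3.3.** *For every $Y$ and $k$, $D_{pl}(Y,k)\le 8k+2$. Moreover, the top $k$ scores in every line can be made equal to the true relevances.*

All proofs are in Appendix A.

## 4 Sparse Data with Many Grades

### 4.1 Rulers and Bridges

The construction hides a sign matrix $S\in\{-1,1\}^{n\times s}$ in comparisons between entries that share no line. It uses labels $0,\dots,s$, and any number of irrelevant labels may be added.

For each $t\in\{1,\dots,n\}$ there are two *ruler* points $a_t$ and $b_t$. With $S_{t0}=0$, their relevances for $0\le l\le s$ are
$$
y(a_t,l)=8(l+2t)+3S_{tl},\qquad y(b_t,l)=8(l+2t+1).
$$
For each $t$ and each $l\in\{1,\dots,s\}$ there is a *bridge* point $g_{tl}$ with two relevant labels:
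$$
y(g_{tl},l-1)=8(l+2t)+S_{tl},\qquad y(g_{tl},l)=8(l+2t)+2S_{tl}.
$$
All other relevances are zero. The resulting matrix $Y_S$ has $n(s+2)$ points. It has at most $s+1$ positive entries per row and at most $4n$ per column.

**Lemma 4.1.** *For every $S$, $D_p(Y_S)\le2$ and $D_l(Y_S)\le3$. On trees whose labels all lie at depth $H$, both rankers can be written as XReg models of the same dimensions that order their pairs with $H+O(\log(2ns))$ bits.*

Now consider the four entries
$$
(b_t,l-1),\quad(g_{tl},l-1),\quad(g_{tl},l),\quad(a_t,l).
$$
Consecutive entries share a line, and the relevance changes by $S_{tl}$ at each step. Call the bridge *intact* if the model orders these three pairs, and *broken* otherwise. An intact bridge forces
$$
\operatorname{sign}\big(z(a_t,l)-z(b_t,l-1)\big)=S_{tl}.\tag{1}
$$
A one-direction ranker can store the bit $S_{tl}$ in the features of the bridge. By (1), a shared model must store all $ns$ bits in the rulers and labels alone.

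### 4.2 Lower Bounds

**Theorem 4.2.** *There is an absolute constant $c>0$ such that, for all integers $n\ge s\ge400$ and $H,T,B\ge1$, some $S\in\{-1,1\}^{n\times s}$ has both of the following properties.*

*(a) Every inner-product model of dimension $D\le s/400$ breaks at least a quarter of the bridges of $Y_S$.*

*(b) Consider any XReg model with $T$ trees, depth at most $H$ and dimension*
$$
D\le\frac{c\,ns}{(n+sHT)\log(sHTB)}.
$$
*For at least a quarter of the bridges, it fails to order one of the three pairs with $B$ bits.*

Taking $n=sHT$ in (b) gives the bound $\Omega(s/\log(sHTB))$. The number of trees, their depth and the number of bits then enter only through the logarithm. For comparison, Theorem 3.3 gives an inner-product model of dimension $O(s)$ that orders every pair of such data.

**Corollary 4.3.** *Each matrix below has $D_p\le2$ and $D_l\le3$.*

*(a) For every $k\ge1600$, some $Y$ with at most $k$ positive entries per line has $D_{pl}(Y,k)>k/1600$.*

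*(b) For every $L>400$, some $Y$ with $L$ labels and $L^2-1$ points has $D_{pl}(Y)\ge L/400$. An explicit matrix with exponentially many points has $D_{pl}(Y)\ge(L-1)/2$.*

*(c) Divide the first matrix in (b) by its largest entry, and take any inner-product model of dimension below $L/400$. At some depth, its average pointwise or average labelwise regret is at least $2^{-13}L^{-2}$. If it is labelwise exact, it misses the best label on at least a fifth of the points.*

By (c), an inner-product model can need dimension $\Omega(\epsilon^{-1/2})$ to reach average regret $\epsilon$ at all depths in both directions.

## 5 Four Grades

The matrices $Y_S$ use many grades, whereas rating data use few. This section shows that Theorem 3.2 already fails, by a polynomial factor, when a fourth grade is allowed.

**Theorem 5.1.** *For all integers $d\ge2$ and $m\ge4$, there is an explicit matrix $Y$ with entries in $\{0,1,2,3\}$, with $L=20dm^{2d+2}$ labels and $L/10$ points, such that*
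$$
D_p(Y),\,D_l(Y)\le4d+4\qquad\text{and}\qquad D_{pl}(Y)\ge\kappa^d,\quad\text{where }\ \kappa=\frac{m}{10^9(d\log m)^4}.
$$
*The two separate rankers have integer coordinates of size $(dm)^{O(1)}$.*

Fixing $d\ge1/\epsilon$ and letting $m$ grow gives $D_{pl}\ge L^{1/2-\epsilon}$. The gap does not depend on high numerical precision. If $m$ is a sufficiently large fixed power of $d$ and $d$ grows, the same bound holds. The separate rankers then have $O(\log L)$ integer coordinates of size $\operatorname{polylog}L$.

In terms of precision, the theorem is optimal up to a constant in the exponent. A pointwise exact ranker with $D$ integer coordinates in $[-M,M]$ has at most $(2M+1)^D$ distinct label vectors. Labels with equal vectors have equal columns in $Y$, so $D_{pl}\le(2M+1)^D$. Theorem 5.1 attains $M^{\Omega(D)}$.

### 5.1 Construction

Let $A=dm^2$ and $G=\{0,\dots,m-1\}^d$. Define
$$
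P=G\times\{0,\dots,A-1\},\qquad Q=G\times\{-A,\dots,3A-1\}.
$$
For $p=(\mathbf u,a)\in P$ and $q=(\mathbf v,b)\in Q$, let $\zeta(p,q)=\mathbf u^\top\mathbf v+a-b$.

A point consists of a *type* I or II, a *block* $\mathbf c\in G$ and some $p\in P$. A label consists of a *kind* in $\{1,\dots,5\}$, a block $\mathbf c'\in G$ and some $q\in Q$. An entry is a *hit* if $\mathbf c=\mathbf c'$ and $\zeta(p,q)\ge0$, and a *miss* otherwise. The table gives the relevance as (on a miss, on a hit).

| | Kind 1 | Kind 2 | Kind 3 | Kind 4 | Kind 5 |
|---|---|---|---|---|---|
| Type I | (1, 0) | (1, 2) | (2, 3) | (1, 3) | (2, 2) |
| Type II | (1, 0) | (1, 2) | (2, 3) | (1, 1) | (2, 0) |

The intuition is as follows. In each line, grades 1 and 2 occupy two adjacent intervals of scores. A low-dimensional model can jump from grade 1 to grade 3 across the boundary $\zeta=0$ only if the interval of grade 2 is relatively narrow. Kind 4 imposes this on type I, and kind 5 imposes the opposite on type II. A one-direction ranker may use different intervals in different lines. In a shared model, kinds 1 to 3 force the two types to use nearly the same intervals.

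### 5.2 What an Ensemble Can Do

Theorem 5.1 is specific to models with one inner product per entry.

**Lemma 5.2.** *Let $Y$ have entries in $\{0,\dots,T\}$. On any $T$ label trees, XReg models of dimension $D_p(Y)+T+1$ approximate every entry of $Y/T$ arbitrarily well.*

With the default of three trees in [1], XReg can thus represent the matrix of Theorem 5.1 in dimension $4d+8$. By Lemma 3.1, a linear 1-vs-all regressor with a common monotone link needs dimension at least $\kappa^d$. The ensemble therefore gives a provable gain when there are few grades. Theorem 4.2(b) shows that it cannot remove the price of sharing when there are many.

## 6 Conclusions

For exact ranking by inner products, a shared model costs at most one extra dimension with three grades and can cost polynomially many with four. With unrestricted grades, its worst-case dimension at depth $k$ is $\Theta(k)$, even when dimensions 2 and 3 suffice separately. On sparse data, XReg's scores obey the corresponding lower bound up to a logarithmic factor.

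Two questions remain open. For four grades, the worst case lies between $L^{1/2-\epsilon}$ and $L$. Also, the lower bounds concern exact rankings or inverse-polynomial regret. Whether a fixed positive average regret can force an unbounded price on inner-product models is not settled here.

## A Theorems and Proofs

One observation is used repeatedly. Suppose that the grades are $0,\dots,T$ and that a model orders all pairs of a line. Then the line has *thresholds* $\theta_1<\dots<\theta_T$ such that $z>\theta_j$ on its entries of grade at least $j$, and $z<\theta_j$ on the others.

### A.1 Upper Bounds

**Proof of Lemma 3.1.** The largest error of a point is at most $k$ times its XMAD@$k$, so every error is below $1/2$. Hence $y>y'$ implies $f(z)>f(z')$, which implies $z>z'$. ∎

**Proof of Theorem 3.2.** Rename the grades $0,1,2$. Take a pointwise exact $Z$ with row thresholds $\theta_{i1}<\theta_{i2}$. The matrix with entries $(z_{il}-\theta_{i1})/(\theta_{i2}-\theta_{i1})$ has rank at most $\operatorname{rank}Z+1$. It places the three grades in $(-\infty,0)$, $(0,1)$ and $(1,\infty)$. It therefore orders all pairs, and a nondecreasing step function recovers $Y$. The labelwise case follows by transposition. ∎

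**Proof of Theorem 3.3.** The proof combines the standard squared-polynomial construction (see [7, 13]) with a degeneracy ordering.

Let every line select $k$ of its most relevant entries, or all its entries if it has fewer. The selected entries are the edges of a bipartite graph on points and labels. Each edge was selected by one of its endpoints, so any vertex set $U$ spans at most $k|U|$ edges. Every induced subgraph therefore has a vertex of degree at most $2k$. Removing such vertices one at a time and reversing the sequence gives an order in which each vertex has at most $2k$ earlier neighbours.

Set $z_{il}=F_i(l)+F'_l(i)$, where the polynomials $F_i$ and $F'_l$ are chosen in this order. Suppose the next vertex is a point $i$ whose earlier neighbours form the set $I$. Let $F$ be a polynomial of degree below $2k$ with $F(l)=y_{il}-F'_l(i)$ for $l\in I$. Put
$$
F_i(u)=F(u)-\lambda\prod_{l\in I}(u-l)^2 .
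$$
Then $z_{il}=y_{il}$ for $l\in I$. For large $\lambda$, also $z_{il}<0$ for every other earlier label $l$. Labels are treated symmetrically.

Each entry is fixed when its later endpoint is processed. So $z=y\ge0$ on the selected entries and $z<0$ elsewhere, which gives exactness at depth $k$ in every line. All degrees are at most $4k$, so $\operatorname{rank}Z\le2(4k+1)$. If all positive entries are selected, then $Z$ orders every pair. ∎

**Proof of Lemma 5.2.** Take a pointwise exact model with row thresholds $\theta_{ij}$. Give point $i$ the features $(\mathbf x_i,\theta_{i1},\dots,\theta_{iT},1)$. In tree $j$, let every internal regressor have argument $\lambda$, and let the last regressor for label $l$ have argument $\lambda(\mathbf x_i^\top\mathbf w_l-\theta_{ij})$. As $\lambda\to\infty$, the output of tree $j$ tends to $\mathbf 1[y_{il}\ge j]$. The average over the trees tends to $y_{il}/T$. ∎

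### A.2 Rulers and Bridges

**Proof of Lemma 4.1.** Give label $l\in\{0,\dots,s\}$ the position $u=l$, and give every irrelevant label the position $u=-1$.

*Pointwise.* Give each ruler the peak $\mu=s$, and give $g_{tl}$ the peak $\mu=l-\frac12+\frac14S_{tl}$. The scores $\cos\frac{u-\mu}{s+1}$ have rank at most 2 and decrease strictly in $|u-\mu|$ on the range used.

A ruler's relevance increases with the position, since consecutive values differ by at least $8-6>0$. For a bridge, the better label is at distance $1/4$ from the peak and the other relevant label is at distance $3/4$. All remaining labels are further away. So every row is ordered.

*Labelwise.* After subtracting $8l$, the positive relevances in column $l$ are as follows, whenever the points exist.

| Point | $a_t$ | $g_{tl}$ | $b_t$ | $g_{t,l+1}$ |
|---|---|---|---|---|
| Relevance minus $8l$ | $16t+3S_{tl}$ | $16t+2S_{tl}$ | $16t+8$ | $16t+8+S_{t,l+1}$ |
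| Assigned score | $16t$ | $16t-S_{tl}$ | $16t+8$ | $16t+8+S_{t,l+1}$ |

The assigned scores are positive and have the same order as the relevances. A ruler's score does not depend on $u$.

For $g_{tl}$, take the affine function of $u$ through its two assigned scores, whose slope has size at most 10. Subtract $(16n+12)(u-l)(u-l+1)$. The result keeps the two assigned scores and is negative at every other position. All scores are thus quadratic in $u$, so the rank is at most 3, and every column is ordered.

*XReg form.* Scale either ranker so that its scores lie in $[-1,1]$. Its pairs are then separated by at least $(2ns)^{-O(1)}$. Use it for the last regressor of each path and set all other weights to zero. The XReg score is $2^{1-H}\sigma(z_{il})$, and $\sigma'\ge1/6$ on $[-1,1]$. ∎

The next proof uses Warren's theorem [15] in the form given in [16].

**Sign-pattern bound.** *If $M\ge V$, then $M$ real polynomials of degree at most $\Delta\ge1$ in $V$ variables take at most $(8e\Delta M/V)^V$ sign vectors in $\{-,0,+\}^M$.*

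If $M<V$, the bound applies with $M$ replaced by $V$.

**Proof of Theorem 4.2.** For each model class, we construct a family of at most $e^{0.084ns}$ sign vectors that does not depend on $S$. Every model in the class has a vector in the family that agrees with $S$ on all bridges where the model succeeds. Smaller dimensions are covered by padding with zeros.

*Inner-product models.* The $ns$ differences in (1) are quadratics in $V=(2n+s+1)D\le4nD\le ns/100$ variables. The bound $(16e\,ns/V)^V$ increases with $V$ in this range. The number of sign vectors is therefore at most $(1600e)^{ns/100}\le e^{0.084ns}$.

*XReg models.* Put $K=B+\lceil\log H\rceil+3$. We first replace $\sigma$ by a piecewise polynomial $\tilde\sigma$.

When $|\operatorname{Im}u|\le\pi/2$, we have $\operatorname{Re}e^{-u}\ge0$, so $\sigma$ is analytic there and $|\sigma(u)|\le1$. By Cauchy's estimate, every Taylor coefficient of $\sigma$ at a real point has modulus at most 1. On each interval between consecutive integers in $[-K,K]$, let $\tilde\sigma$ be the Taylor polynomial of degree $K$ at the midpoint. Let $\tilde\sigma=0$ below $-K$ and $\tilde\sigma=1$ above $K$. Then $|\sigma-\tilde\sigma|\le2^{-K}$ everywhere.

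Replacing $\sigma$ by $\tilde\sigma$ changes each score by at most
$$
(1+2^{-K})^H-1\le2H2^{-K}\le2^{-B}/4 .
$$
So if the three pairs of a bridge are ordered with $B$ bits, the modified scores still satisfy (1).

The rulers' scores on labels $0,\dots,s$ depend on
$$
V=(2n+(s+1)HT)D\le2(n+sHT)D
$$
real variables. Count the sign vectors of the modified differences in three stages.

1. The path lengths $H_{tl}$ have at most $H^{(s+1)T}\le2^V$ choices.
2. The pieces of $\tilde\sigma$ in use are determined by the signs of $2n(s+1)HT(2K+1)$ quadratics. Since $V\ge2n$, these have at most $(16e(s+1)HT(2K+1))^V$ sign vectors.
3. Once the pieces are fixed, the $ns$ differences are polynomials of degree at most $2KH$. They have at most $(16eKHs)^V$ sign vectors.

The product is $(sHTB)^{O(V)}$. For a small enough absolute constant $c$, this is at most $e^{0.084ns}$.

*Choice of $S$.* Draw $S$ uniformly. By Hoeffding's inequality, it differs from a fixed sign vector in fewer than $ns/4$ positions with probability at most $e^{-ns/8}$. Since $2e^{0.084ns}e^{-ns/8}<1$, some $S$ differs from every vector of both families in at least $ns/4$ positions. ∎

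**Proof of Corollary 4.3.** (a) Take $n=s=\lfloor k/4\rfloor$. Every line has at most $k$ positive entries, so a model that is exact at depth $k$ in both directions breaks no bridge. Hence $400D\ge s+1>k/4$.

(b) Take $n=s=L-1$, which gives $L^2-1$ points and $400D\ge L$. For the explicit matrix, let the rows of $S$ be all $2^s$ sign vectors. By (1), linear functionals realize every sign pattern on the $s$ vectors $(\mathbf w_l,-\mathbf w_{l-1})\in\mathbb R^{2D}$. These vectors are therefore linearly independent, so $2D\ge s$.

(c) At least $s^2/4$ bridges are broken, and there are $s^2+2s$ points. A bridge whose row pair is not ordered misses its best label and has WP@1 regret at least 1 before scaling. If the model is labelwise exact, this holds for every broken bridge, which proves the last claim.

In general, suppose first that at least $s^2/8$ bridges have an unordered row pair. Then the average pointwise WP@1 regret is at least $1/16$.

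Otherwise at least $s^2/8$ disjoint column pairs are unordered. The positive entries of a column are distinct integers. So if the better entry of such a pair has true rank $j\le4s$, its column has WP@$j$ regret at least $1/(4s)$. Different pairs give different combinations of column and rank. Some $j$ therefore occurs in at least $s/32$ of the $s+1$ columns, and the average labelwise WP@$j$ regret is at least $1/(256s)$.

The largest relevance is at most $32s$. Dividing by it gives the claim in both cases. ∎

### A.3 Four Grades

For a matrix $X$ indexed by $P\times Q$, let $\gamma_2(X)$ be the least value of $\max_p\|\mathbf f_p\|_2\cdot\max_q\|\mathbf g_q\|_2$ over factorizations $X_{pq}=\mathbf f_p^\top\mathbf g_q$. This is a norm [20]. Write $\circ$ for the entrywise product and $\|\cdot\|$ for the spectral norm. Tensoring factorizations and applying Cauchy–Schwarz give, respectively,
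$$
\gamma_2(X\circ X')\le\gamma_2(X)\gamma_2(X'),\qquad|\langle\Psi,X\rangle|\le\|\Psi\|\sqrt{|P||Q|}\;\gamma_2(X).\tag{2}
$$

A *comparison set* is a set $E=\{(p,q):f(p)>g(q)\}$, for real functions $f$ and $g$. After the columns are sorted by $g$, every row of $E$ is a prefix. A prefix is a disjoint union of at most $\lceil\log|Q|\rceil+1$ dyadic intervals, and each column lies in that many dyadic intervals. Using the intervals as coordinates gives
$$
\gamma_2(\mathbf 1_E)\le\log|Q|+2\le4d\log m .\tag{3}
$$

The first lemma is the local search argument of [19], included for completeness.

**Lemma A.1.** *A finite set of vectors spanning an $r$-dimensional space contains $\mathbf v_1,\dots,\mathbf v_{2r}$, with repetitions allowed, such that every vector in the set equals $\sum_j\lambda_j\mathbf v_j$ for some coefficients with $\sum_j\lambda_j^2\le1$.*

*Proof.* Work in $\mathbb R^r$, and choose the vectors to maximize $\det\Sigma$, where $\Sigma=\sum_j\mathbf v_j\mathbf v_j^\top$. The numbers $\tau_j=\mathbf v_j^\top\Sigma^{-1}\mathbf v_j$ sum to $r$, so some $\tau_j$ is at most $1/2$.

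Let $\mathbf v$ be in the set, and put $\tau=\mathbf v^\top\Sigma^{-1}\mathbf v$. Replacing that $\mathbf v_j$ by $\mathbf v$ multiplies the determinant by
$$
(1-\tau_j)(1+\tau)+(\mathbf v_j^\top\Sigma^{-1}\mathbf v)^2\ge(1+\tau)/2 .
$$
Maximality gives $\tau\le1$. The coefficients $\lambda_j=\mathbf v_j^\top\Sigma^{-1}\mathbf v$ represent $\mathbf v$, and their squares sum to $\tau$. ∎

The second lemma says that a matrix of small norm can rarely jump across the boundary $\zeta=0$.

**Lemma A.2.** *Assume $\kappa>1$. There is a probability distribution $\omega$ on $P\times Q$ with the following property. Let $\gamma_2(X)\le4\kappa^{d/2}$, and let $E$ be a comparison set. Suppose that on $E$,*
$$
X\ge\tfrac17\ \text{ where }\zeta\ge0,\qquad -1\le X\le0\ \text{ where }\zeta<0 .
$$
*Then $\omega(E)<1/14$.*

*Proof.* Put $J=\lceil d\log m\rceil$ and $R=2mJ$. Put $t_j=R(1+1000j^2)$ for $0\le j\le d$, and let $\rho=t_d$. Then
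$$
\rho\le4004\,d^3m\log m\le A,
$$
where the second inequality uses $\kappa>1$.

*Step 1: a signed measure with vanishing moments.* Let $c_j=\prod_{i\ne j}t_i/(t_i-t_j)$, with $i$ ranging over $0,\dots,d$. By Lagrange interpolation, the measure
$$
\mu=\delta_0-\sum_{j=0}^dc_j\delta_{-t_j}
$$
annihilates all polynomials of degree at most $d$. In particular, $\sum_jc_j=1$. For $j\ge1$,
$$
\prod_{\substack{1\le i\le d\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le2,
\qquad\text{so}\qquad
|c_j|\le\frac2{1000j^2}\prod_{i\ge1}\Big(1+\frac1{1000i^2}\Big).
$$
Hence $\sum_{j\ge1}|c_j|\le0.004$. It follows that $c_0>0$ and that $\mu$ has total variation at most 3.

Let $\beta$ be the law of a sum of $J$ independent uniform variables on $\{0,\dots,2m-1\}$. It is supported in $[0,R)$. The convolution $\nu=\mu*\beta$ is supported in $[-\rho,R)$. Define
$$
\omega(p,q)=\frac{\beta(\zeta)}{Am^{2d}},\qquad
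\omega_j(p,q)=\frac{\beta(\zeta+t_j)}{Am^{2d}},\qquad
\Psi=\omega-\sum_jc_j\omega_j=\frac{\nu(\zeta)}{Am^{2d}} .
$$
For fixed $\mathbf u,\mathbf v,a$, each integer in $[-\rho,R)$ equals $\zeta$ for exactly one admissible $b$. So $\omega$ and all the $\omega_j$ are probability distributions. The first is supported on $\zeta\ge0$, and the others are supported on $\zeta<0$.

In $\langle\Psi,\mathbf 1_E\circ X\rangle$, the term from $-c_0\omega_0$ is nonnegative, and the term for each $j\ge1$ is at least $-|c_j|$. Thus
$$
\langle\Psi,\mathbf 1_E\circ X\rangle\ge\omega(E)/7-0.004 .\tag{4}
$$

*Step 2: the spectral norm of $\Psi$.* Write $\mathrm e(x)=e^{2\pi\mathrm ix}$ and $\hat\nu(\alpha)=\sum_z\nu(z)\mathrm e(-\alpha z)$. Let $F_\alpha$ be the $m\times m$ matrix with entries $\mathrm e(\alpha uv)$, for $0\le u,v<m$. Fourier inversion gives
$$
\nu(\zeta)=\int_{-1/2}^{1/2}\hat\nu(\alpha)\,\mathrm e(\alpha a)\,(F_\alpha^{\otimes d})_{\mathbf u\mathbf v}\,\mathrm e(-\alpha b)\,d\alpha .
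$$
Test this matrix against two unit vectors. Cauchy–Schwarz and Parseval's identity in $a$ and $b$ yield
$$
Am^{2d}\,\|\Psi\|\le\sup_{0<|\alpha|\le1/2}|\hat\nu(\alpha)|\,\|F_\alpha\|^d .
$$
A sum of consecutive powers of $\mathrm e(x)$ has modulus at most $1/(2|x|)$ when $0<|x|\le1/2$. This fact is used in both cases below.

If $|\alpha|\ge1/(2m)$, then $|\hat\beta(\alpha)|\le(4m|\alpha|)^{-J}\le2^{-J}\le m^{-d}$. Since $\|F_\alpha\|\le m$, the product $|\hat\nu(\alpha)|\|F_\alpha\|^d$ is at most 3.

If $0<|\alpha|<1/(2m)$, the absolute row sums of $F_\alpha F_\alpha^*$ give
$$
\|F_\alpha\|^2\le m+\frac{1+\ln m}{|\alpha|}\le\frac{2\log m}{|\alpha|}.
$$
Taylor's theorem and the vanishing moments give $|\hat\mu(\alpha)|\le3(2\pi|\alpha|\rho)^d$. Also $|\hat\mu(\alpha)|\le3$. Taking the geometric mean gives $|\hat\nu(\alpha)|\le3(2\pi|\alpha|\rho)^{d/2}$.

In both cases the product is at most $3(4\pi\rho\log m)^{d/2}$. Since $\sqrt{|P||Q|}=2Am^d$,
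$$
\|\Psi\|\sqrt{|P||Q|}\le6\Big(\frac{4\pi\rho\log m}{m^2}\Big)^{d/2}\le6\Big(\frac{6\cdot10^{-5}}{\kappa\,d\log^2m}\Big)^{d/2}.
$$

*Step 3: conclusion.* Use (2) and (3), together with $d\ge2$ and $\log m\ge2$:
$$
\langle\Psi,\mathbf 1_E\circ X\rangle\le96\,d\log m\,\Big(\frac{6\cdot10^{-5}}{d\log^2m}\Big)^{d/2}\le0.003 .
$$
By (4), $\omega(E)\le0.049<1/14$. ∎

**Proof of Theorem 5.1.** The matrix of Section 5.1 has $2m^d|P|=2dm^{2d+2}$ points and $5m^d|Q|=20dm^{2d+2}$ labels.

*The separate rankers.* Let
$$
\xi=2\zeta+1-6A\|\mathbf c-\mathbf c'\|_2^2,\qquad\Gamma=6A^2 .
$$
We have $|2\zeta+1|<6A$ and $\|\mathbf c-\mathbf c'\|_2^2\le A-1$. So $\xi$ is an odd integer, it is positive exactly on hits, and $|\xi|<\Gamma$.

Consider two scales of thresholds $(\tau_1,\tau_2,\tau_3)$. Scale I is $(-2\Gamma^2,0,\Gamma)$ and scale II is $(-\Gamma,0,2\Gamma^2)$. The following scores put each entry in the interval of its grade.

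| (miss, hit) | (1, 0) | (1, 2) | (2, 3) | (1, 1) | (2, 2) | (1, 3) | (2, 0) |
|---|---|---|---|---|---|---|---|
| Score | $\tau_1-\xi$ | $\xi$ | $\tau_3+\xi$ | $-1$ | $1$ | $2\Gamma\xi$ | $-2\Gamma\xi$ |
| Valid on scale | both | both | both | both | both | I | II |

The pointwise ranker uses scale I on points of type I and scale II on points of type II. The labelwise ranker uses scale I on kinds 1 to 4 and scale II on kind 5.

For a fixed type and a fixed label, either score is a linear function of
$$
(\mathbf u,\ \mathbf c,\ 2a+1-6A\|\mathbf c\|_2^2,\ 1)\in\mathbb Z^{2d+2}.
$$
Giving each type its own copy of these coordinates yields dimension $4d+4$. All coordinates and coefficients are integers of size $A^{O(1)}$.

*Bounding the norm of a shared model.* The lower bound is trivial if $\kappa\le1$. Otherwise, suppose that a matrix $Z$ of rank $r\le\kappa^d$ orders all pairs. Let $\theta_{ij}$ be its row thresholds and $\phi_{lj}$ its column thresholds, for $j=1,2,3$. Put
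$$
W_i=\theta_{i3}-\theta_{i1},\qquad X_{il}=\frac{z_{il}-\theta_{i1}}{W_i}.
$$
The matrix $X$ has rank at most $r+1$. Every miss has grade 1 or 2, so $0<X_{il}<1$ on misses.

Apply Lemma A.1 to the columns of $X$. It selects at most $2r+2<m^d$ labels, so some block $\mathbf c$ contains none of them. Every point of block $\mathbf c$ has a miss at every selected label. The representation in Lemma A.1 therefore shows that the rows of $X$ in this block form a matrix with $\gamma_2\le\sqrt{2r+2}$.

From now on, use only points and labels of block $\mathbf c$. Fixing a type and a kind identifies the entries $(i,l)$ with $P\times Q$. Any matrix of the form
$$
U=\pm\frac{z_{il}-\theta_{ij}}{W_i}
$$
differs from $\pm X$ by a row-wise constant of size at most 1. Hence $U$ and $U+\frac17$ both have
$$
\gamma_2\le\sqrt{2r+2}+2\le4\kappa^{d/2},
$$
as Lemma A.2 requires.

*Row and column thresholds nearly agree.* Fix a type and a kind $j\in\{1,2,3\}$. Let $\varepsilon=-1$ if $j=1$ and $\varepsilon=1$ otherwise. Put
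$$
U=\varepsilon\,\frac{z_{il}-\theta_{ij}}{W_i},\qquad\delta=\varepsilon\,\frac{\phi_{lj}-\theta_{ij}}{W_i}.
$$
Because $Z$ orders both rows and columns, $U>\max(0,\delta)$ on hits and $-1\le U<\min(0,\delta)$ on misses.

Both $\{\delta>\frac17\}$ and $\{\delta<-\frac17\}$ are comparison sets. Apply Lemma A.2 to $U$ on the first and to $U+\frac17$ on the second. Each set has $\omega$-probability below $1/14$. Over the two types and three kinds, this gives twelve exceptional sets.

*The skipped grades are narrow.* For type I and kind 4, take $U=(z_{il}-\theta_{i2})/W_i$. It lies in $[-1,0]$ on misses and exceeds $(\theta_{i3}-\theta_{i2})/W_i$ on hits. By Lemma A.2, the comparison set $\{\theta_{i3}-\theta_{i2}>W_i/7\}$ has probability below $1/14$.

For type II and kind 5, take $U=(\theta_{i2}-z_{il})/W_i$. The same argument shows that $\{\theta_{i2}-\theta_{i1}>W_i/7\}$ has probability below $1/14$.

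*The contradiction.* Some $(p,q)$ lies outside all fourteen exceptional sets. Let $\theta_j,W$ belong to the type I point at $p$, and let $\theta'_j,W'$ belong to the type II point at $p$. For each $j$, both points were compared with the same label, namely the label of kind $j$ at $q$. Therefore
$$
|\theta_j-\theta'_j|\le\frac{W+W'}7\quad(j=1,2,3),\qquad
\theta_3-\theta_2\le\frac W7,\qquad
\theta'_2-\theta'_1\le\frac{W'}7 .
$$
These inequalities give $\theta_3-\theta'_1\le\frac27(W+W')$. Hence
$$
W+W'=2(\theta_3-\theta'_1)+(\theta'_1-\theta_1)+(\theta'_3-\theta_3)\le\frac67(W+W').
$$
This is impossible, since $W+W'>0$. ∎
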